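\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\title{Limit laws for the accumulation of deterministic rounding errors near a saddle of an ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how rounding to nearest drives a Runge--Kutta solution off the stable manifold of a saddle, with no probabilistic model for the individual errors. The equation is analytic and planar, the saddle is at the origin, its stable direction has irrational slope, and the initial point is fixed and close to the saddle. Only the step size $h$ is sampled. Let the machine precision $u$ tend to zero and fix $\alpha>0$. If $h/u\to\infty$ and $h\le u^{3/5+\alpha}$, the deviation that decides the exit is, to leading order in probability, $u^2/h^2$ times an explicit almost periodic function of $h/u$. The choice of exit can then be biased, or even certain. If $u^{3/5-\alpha}\le h=o(\sqrt u)$ and the equation is linear, the deviation has mean square at least of order $uh$, yet it is $o(\sqrt{uh})$ in probability. If $h^2/u$ is of order one, there is a limit law. For generic linear equations it is given by a series in a random multiplicative function, and in all cases it tends to Henrici's Gaussian as $h^2/u$ grows. For first order methods applied to nonlinear equations we require $h=o(u^{2/3})$.
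\end{abstract}

\section{Introduction}

Take a solution of
$$
\dot x=b(x)
$$
that tends to a saddle fixed point, and compute it by a one-step method
$$
X_{n+1}=\fl\bigl(X_n+\beta(h,X_n)\bigr),
$$
where $\fl$ denotes rounding to nearest with relative precision $u$. The saddle amplifies the rounding errors, and in general the computed solution escapes. We ask on which side it does so, and how close it first comes to the saddle.

The usual approach is to treat the errors as random. Henrici \cite{Hen} takes them to be independent and uniform, and obtains a Gaussian accumulated error of order $uh^{-1/2}$. Hull and Swenson \cite{HS} tested such models, and versions of them underlie modern probabilistic error analysis \cite{HM}. Mosbach and Turner \cite{MT} combined Henrici's model with Turner's theory of Markov processes near saddles \cite{Tur} (see \cite{Bak} for diffusions). They predicted that the escape is driven by one centred Gaussian variable, so that each side has probability $1/2$. They then observed the resulting hitting distribution by running a deterministic solver from a fixed initial point with many slightly different step sizes. In that experiment the only source of randomness is $h$, and the model remains an assumption.

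It has long been known that the model can fail. Huskey and Hartree \cite{Hus} found systematic errors in a numerical integration, and the independence hypothesis was also examined by Bakhvalov \cite{Bakh}. Croci and Giles \cite{CG} analyse stagnation under rounding to nearest. Barad \cite{Bar} documents rounding bias in single precision computations, and discusses heuristically the runs of about $u/h^2$ steps in which the error keeps its sign. In the other direction, Vladimirov \cite{Vla}, extending work of Voevodin, proves independence and a central limit theorem for rounded linear maps. There the initial point is spread over an infinite lattice, which amounts to sending the precision to zero before the number of steps grows. We know of no earlier limit law for the exit from a saddle under actual rounding.

We analyse the experiment of \cite{MT} itself, for step sizes between $u$ and a constant times $\sqrt u$. The equation is analytic and planar, with a saddle at the origin whose stable direction has irrational slope. If it is nonlinear, we start close to the saddle, and we allow first order methods only for $h=o(u^{2/3})$. The exit is described by a number $Z$, whose sign gives the side and whose modulus gives the hitting point. For fixed $\alpha>0$ we find three types of behaviour.
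\begin{enumerate}
\item[A.] If $h/u\to\infty$ and $h\le u^{3/5+\alpha}$, then $Z=(u/h)^2(\mathcal A(h/u)+o(1))$ in probability, for an explicit bounded almost periodic function $\mathcal A$. For $h=o(u^{2/3})$ this holds for every step size. The feedback of the errors on one another gives $\mathcal A$ a mean which need not vanish. For the system of \cite{MT}, the two exits have limiting probabilities of about $0.33$ and $0.67$. For some other linear systems one exit has limiting probability $1$.
\item[B.] If $u^{3/5-\alpha}\le h=o(\sqrt u)$, then $Z=O(\sqrt{uh})$ in probability. For linear systems the mean square of $Z$ is at least of order $uh$, but $Z/\sqrt{uh}\to0$ in probability. Normalising by the root mean square therefore gives a degenerate limit.
\item[C.] If $h^2/u$ is of fixed order $\kappa$, then $\sqrt h\,Z/u$ has a limit law. As $\kappa\to\infty$, this law tends to the Gaussian predicted in \cite{MT}.
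\end{enumerate}
We do not treat step sizes that exceed $\sqrt u$ by a power of $1/u$, or the exponent $3/5$ itself.

In the first half of the paper we reduce the accumulated error to a lattice point sum along the exact solution. The main difficulty is that each error depends discontinuously on all the earlier ones. In the second half we evaluate the sum, together with the feedback term that survives in case A. The treatment of case C follows the approach to lattice point remainders of Heath-Brown \cite{HB} and Bleher \cite{Ble}, and its Gaussian limit is analogous to that of Hughes and Rudnick \cite{HR}. The cancellation in case B comes from Harper's theorem on zeta sums \cite{Har}.

\section{Theoretical background}

\subsection{The system}

Let $b$ be real analytic near $0\in\mathbb R^2$, with $b(0)=0$ and flow $\phi_t$. Let $B=Db(0)$ have eigenvalues $-1$ and $\lambda>0$. A stable eigenvalue $-\mu$ reduces to this case on replacing $b,h$ by $b/\mu,\mu h$. Write $x=x^-v_-+x^+v_+$ in terms of unit stable and unstable eigenvectors, and let $\ell_\infty$ be the row vector with $\ell_\infty x=x^+$. Fix $x_0\ne0$ on the local stable manifold, and put
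$$
x(t)=\phi_t(x_0),\qquad c=\lim_{t\to\infty}e^tx(t)=\bar x_0v_-,\qquad \bar x_0>0 .
$$

Let $u$ be a negative power of $2$. The non-zero machine numbers are $\pm m2^j$ with $m\in[1,2)\cap u\mathbb Z$ and $j\in\mathbb Z$, so there is no underflow. The map $\fl$ rounds each component to a nearest machine number, with any rule for ties. Let $\beta(h,x)$ be the increment of a fixed consistent Runge--Kutta method. The step size is $h=sH$, where $H=H(u)$ and $s$ is uniform on a fixed interval $[1,s_1]$, with $s_1>1$ arbitrary. All limits are taken as $u\to0$. We assume the following throughout.
\begin{enumerate}
\item[(H1)] The components $c_1,c_2$ are non-zero and $c_1/c_2$ is irrational. Either $b$ is linear, or $|x_0|$ is less than a constant depending on $b$.
\item[(H2)] The components of $X_0$ are machine numbers, $|X_0-x_0|\le Cu$, and
$$
X_{n+1}=\fl(X_n+\beta_n),\qquad |\beta_n-\beta(h,X_n)|\le Cuh|X_n| .
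$$
The computed increments $\beta_n$ are otherwise arbitrary measurable functions of $h$.
\item[(H3)] The method has order at least $2$, or $b$ is linear, or $H=o(u^{2/3})$.
\end{enumerate}
Reflecting the axes, we take $c_1,c_2>0$. Condition (H2) holds for the usual implementation of an explicit method, in which the increment is formed first and then added to the state, provided that $b(x)$ is evaluated with error $O(u|x|)$. It allows for the rounding of $h$ and of the coefficients. Condition (H3) keeps the truncation error from deciding the exit.

Following \cite{MT}, we record where the numerical solution meets the lines $x^+=\pm x^-$. Let $n_*$ be the first $n$ with $|X_n^+|\ge X_n^-$, and set
$$
Z=\bar x_0^{-\lambda}\,|X_{n_*}^+|^{1+\lambda}\operatorname{sgn}X^+_{n_*},
$$
with $Z=0$ if there is no such $n$.

\subsection{Behaviour of the hitting point}

Let $\ell(t)$ be the row vector that solves $\dot\ell=-\ell\,Db(x(t))$ with $e^{\lambda t}\ell(t)=\ell_\infty+O(e^{-t})$. For $i=1,2$ let $d_i(t)$ be the right-continuous version of $2^{\lfloor\log_2x_i(t)\rfloor}$, so that $ud_i$ is the spacing of the machine numbers at $x_i$. Let $\mathcal T_i$ be the set of its jump times, and put
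$$
w_i=\ell_id_i,\qquad P_i=\ell_id_i^2/\ddot x_i,\qquad \omega_i=-\dot x_i/d_i .
$$
With $\|y\|$ the distance from $y$ to $\mathbb Z$, define
$$
G(y)=\tfrac12\|y\|^2-\tfrac1{24},\qquad
\tilde G(y)=G(y)-\tfrac14G(2y)=\tfrac12\bigl(\|y\|-\tfrac14\bigr)_+-\tfrac1{32}.
$$
Both functions have mean zero. Finally, let
\begin{align*}
\bar{\mathcal A}&=-\frac1{12}\sum_{i}\int_0^\infty P_i(t)\,\partial_ib_i(x(t))\,dt,\\
\mathcal A(y)&=\bar{\mathcal A}+\sum_{i}\Bigl\{P_i(0)G(\omega_i(0)y)-\sum_{t\in\mathcal T_i}P_i(t-)\tilde G(\omega_i(t-)y)\Bigr\}.
\end{align*}
The series converges geometrically, so $\mathcal A$ is uniformly almost periodic with mean $\bar{\mathcal A}$. We write $f\ll g$ for $f=O(g)$, and $e(y)=\exp(2\pi\mathrm iy)$.

\begin{theorem}\label{A}
Assume (H1)--(H3), $H/u\to\infty$ and $H\le u^{3/5+\alpha}$, for a fixed $\alpha>0$. Then
$$
(h/u)^2Z-\mathcal A(h/u)\to0
$$
in probability, and uniformly in $h$ if $H=o(u^{2/3})$. In particular $(h/u)^2Z$ converges in law to the value distribution of $\mathcal A$, which has bounded support and mean $\bar{\mathcal A}$.
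\end{theorem}

\begin{theorem}\label{B}
Assume (H1)--(H3) and $u^{3/5-\alpha}\le H=o(\sqrt u)$, for a fixed $\alpha>0$. Then $Z/\sqrt{uH}$ is bounded in probability. If $b$ is linear, it tends to $0$ in probability, although for some $c_0>0$
$$
\E Z^2\gg uH,\qquad \PP\bigl(|Z|>c_0\sqrt{uH}\bigr)\gg1/\log(u/H^2).
$$
\end{theorem}

\begin{theorem}\label{C}
Assume (H1)--(H3) and $H=\sqrt{\kappa u}$, for a fixed $\kappa>0$.
\begin{enumerate}
\item[(a)] The law of $\sqrt h\,Z/u$ converges to a limit $\mathcal L_\kappa$.
\item[(b)] As $\kappa\to\infty$, $\mathcal L_\kappa$ converges to $N(0,\Sigma^2)$, where $\Sigma^2=\frac1{12}\sum_i\int_0^\infty w_i^2\,dt$.
\item[(c)] Suppose that $b$ is linear and that no non-zero integer power of $c_1/c_2$ is rational. Let $z_1,z_2$ and $\chi(p)$, $p$ prime, be uniform on the unit circle, independent of each other and of $s$. Extend $\chi$ multiplicatively to the positive rationals. Then $\mathcal L_\kappa$ is the law of $\mathcal Z(\kappa s^2)$, where
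$$
\mathcal Z(y)=-\frac1\pi\Imag\sum_{i,j,m,\nu}\frac{e(1/8)(-1)^m\,\ell_{\infty,i}\,2^{-j}}{m\sqrt\nu\,(yc_iq)^{\lambda}}\,\bigl(z_i\chi(q)\bigr)^\nu,\qquad q=\frac{2^jm}\nu .
$$
The sum is over $i\in\{1,2\}$, $j\in\mathbb Z$ and $m,\nu\ge1$ with $1\le\nu/(my)<2$ and $yc_iq\ge1$. It converges in $L^2$.
\end{enumerate}
\end{theorem}

By a diagonal argument, the Gaussian law in (b) is also the limit of $\sqrt h\,Z/u$ along some sequence with $H^2/u\to\infty$.

\subsection{Results on exponential sums}

Let $\sigma(y)=y-\lfloor y\rfloor-\frac12$, whose Fourier series is $-\sum_{\nu\ge1}\sin(2\pi\nu y)/(\pi\nu)$. Let $\psi(y)=\sigma(y+\frac12)$, so that $G'=\psi$. Besides the first and second derivative tests for oscillatory integrals, we use three known results.

\smallskip\noindent
(T1) (Vaaler \cite{Vaa}.) For $V\ge1$ there are trigonometric polynomials $\sigma^-\le\sigma\le\sigma^+$ of degree at most $V$, whose coefficients differ from those of $\sigma$ by $O(1/V)$.

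\smallskip\noindent
(T2) (The van der Corput transform, in the forms of Huxley and of Karatsuba and Korolev; see \cite[Theorems 1.1, 1.2]{Van}.) On an interval of length at most $L$, let $f''\asymp A/L^2$ be positive, $f'''\ll A/L^3$, $f''''\ll A/L^4$, and $w^{(r)}\ll L^{-r}$ for $r\le2$. Then
$$
\sum_kw(k)e(f(k))=\sum_{y:\,f'(y)\in\mathbb Z}\frac{w(y)\,e\bigl(f(y)-yf'(y)+\frac18\bigr)}{\sqrt{f''(y)}}+O\Bigl(\frac L{\sqrt A}+\log\bigl(2+\tfrac AL\bigr)\Bigr).
$$
The error is $O(1)$ if the length is $\asymp L\asymp A$ and the values of $f'$ at the endpoints are bounded away from $\mathbb Z$.

\smallskip\noindent
(T3) (Harper \cite[Theorem 2]{Har}.) For large $A$ and $1\le y\le A$,
$$
\frac1A\int_0^A\Bigl|\sum_{m\le y}m^{\mathrm it}\Bigr|\,dt\ll\frac{\sqrt y}{(\log\log(10\min(y,A/y)))^{1/4}} .
$$

\section{Accumulation of rounding errors}

\subsection{Phases and crossing times}

Put
$$
\Lambda=H/u,\qquad M=u/H^2,\qquad N=1/H=\Lambda M,\qquad S=M+\sqrt\Lambda .
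$$
A step moves the state by about $\Lambda$ units in the last place, and the rounded increment stays the same for about $M$ steps. We always have $\Lambda\to\infty$ and $M\gg1$. We may assume $\alpha\le1/10$, and we take $\alpha=1/10$ in Theorem~\ref{C}. Then $M\ge\Lambda^{1/2+2\alpha}$ in Theorem~\ref{A}, and $M\le\Lambda^{1/2-2\alpha}$ in Theorems~\ref{B} and~\ref{C}. Let $\gamma>0$ be sufficiently small in terms of $\alpha$ and $\lambda$.

Write $t_n=nh$ and $\xi=\log h$. A \emph{binade} of component $i$ is a maximal time interval on which $d_i$ is constant. The \emph{phase} of that component is
$$
\theta_i(t)=\frac{x_i(t)-x_i(t+h)}{ud_i(t)} .
$$
Call a function \emph{small} if it and its derivatives up to order six are $O(|x_0|e^{-t}+h)$, with constants depending only on $b$. For linear $b$ we mean $O(h)$. The stable manifold has an analytic parametrisation by $\bar x_0e^{-t}$. Hence $\log x_i$, $\log(-\dot x_i)$ and $\log\ddot x_i$ differ from $\log c_i-t$ by small functions, and on each binade
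\begin{equation}\label{theta}
\log\theta_i=\xi-t+\log\frac{c_i}{ud_i}+\text{small},
\end{equation}
as a function of $(t,\xi)$. In particular $\theta_i,-\theta_i',\theta_i''\asymp\Lambda$. Also $\ell\dot x$ is constant and tends to $0$, so it vanishes. Thus neither component of $\ell$ vanishes, and $w_i$ has constant sign. On each binade $w_i,w_i',w_i''\ll1/W$, where
$$
W=W(t)=e^{(1+\lambda)t}.
$$

Given a component, a binade and a shift $a\in\mathbb R$, define the \emph{crossing times} $\tau_k=\tau_k(a)$ by $\theta(\tau_k)+a=k+\frac12$. There are $O(\Lambda)$ of them. We omit the index $i$ when it is fixed.

\subsection{Sums along the exact solution}

In this subsection $I$ is a subinterval of a binade, $w$ is a function with $w,w',w''\ll1$, and the estimates are uniform in $a$.

\begin{lemma}\label{euler}
We have
$$
\sum_{t_n\in I}w(t_n)\psi(\theta(t_n)+a)=\Bigl[\frac{wG(\theta+a)}{h\theta'}\Bigr]_I+\sum_{\tau_k\in I}w(\tau_k)\sigma(\tau_k/h)+O(1+M/\Lambda).
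$$
\end{lemma}

\begin{proof}
Let $F=w\psi(\theta+a)$, which jumps by $w(\tau_k)$ at $\tau_k$. Euler's summation formula gives $h^{-1}\int_IF\,dt+\int_I\sigma(t/h)\,dF+O(1)$. The jumps give the stated sum. The continuous part of $dF$ contributes $O(1+h\Lambda)=O(1)$, after one integration by parts. Integrating by parts twice in $h^{-1}\int_IF\,dt$ gives the bracket, with error $O(M/\Lambda)$.
\end{proof}

\begin{lemma}\label{sieve}
For a binade $J$, let $\mathcal V_J(a)^2$ be the supremum, over families of disjoint intervals $I\subset J$, of
$$
\sum_I\Bigl|\sum_{\tau_k\in I}\sigma(\tau_k/h)\Bigr|^2 .
$$
Then $\E\mathcal V_J(a)^2\ll\Lambda\log^5\Lambda$. The same holds with $e(\nu\tau_k/h)$ in place of $\sigma(\tau_k/h)$, uniformly in integers $\nu\ne0$. If $M\to\infty$, $l$ is a fixed integer, and $J$ is cut down to lie in a binade of the other component $i'$, then each term may also be multiplied by $e(l\theta_{i'}(\tau_k))$.
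\end{lemma}

\begin{proof}
Put $y=-\log(k+\frac12-a)$. By \eqref{theta}, $\tau_k=\xi+y+\text{const}+\text{small}$ as a function of $(y,\xi)$. So the values of $\xi$ for which $\tau_k,\tau_{k'}\in J$ form an interval. Moreover $\partial_y\partial_\xi(\tau_k/h)=h^{-1}(-1+\text{small})$, and $|y-y'|\asymp|k-k'|/\Lambda$. Hence the first $\xi$-derivative of $\nu(\tau_k-\tau_{k'})/h$ has modulus $\asymp|\nu|M|k-k'|$, and the second is $O(|\nu|M|k-k'|)$. The extra factor changes these derivatives by $O(|k-k'|)$, which is harmless if $M\to\infty$.

Integration by parts now bounds each cross term by $O(1/|k-k'|)$. For a fixed set $\mathcal K$ of consecutive integers, this gives
$$
\E\Bigl|\sum_{k\in\mathcal K,\ \tau_k\in J}e(\nu\tau_k/h)\Bigr|^2\ll|\mathcal K|\log\Lambda .
$$
By (T1) with $V=\Lambda$, the corresponding sum of $\sigma(\tau_k/h)$ has mean square $O(|\mathcal K|\log^3\Lambda)$. When the extra factor is present, we bound the error in replacing $\sigma$ by $\sigma^-$ by the sum of $\sigma^+-\sigma^-$.

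All the $k$ that occur lie in a fixed range of length $O(\Lambda)$. Each interval of integers is a disjoint union of $O(\log\Lambda)$ dyadic intervals. So $\mathcal V_J(a)^2$ is at most $O(\log\Lambda)$ times the sum of the squared sums over all dyadic $\mathcal K$. Take expectations.
\end{proof}

For $\nu\ge1$ put $F_\nu=F_\nu(a)=\sum_{\tau_k\in I}w(\tau_k)e(\nu\tau_k/h)$.

\begin{lemma}\label{dual}
Suppose that $M\le\Lambda^{1/2-2\alpha}$, that $I$ does not depend on $h$, that $t\ll\log\Lambda$ on $I$, and that $w$ has constant sign.
\begin{enumerate}
\item[(i)] For $\nu\le\Lambda$,
$$
F_\nu=\sqrt{\frac\nu h}\sum_m\frac{(-1)^m}m\,w(t)\sqrt{g(t)}\,e\bigl(\Phi_{m\nu}+ma+\tfrac18\bigr)+O\Bigl(\sqrt{\frac\Lambda{\nu M}}+\log\Lambda\Bigr).
$$
Here $m$ runs over the integers for which $h|\theta'(t)|=\nu/m$ has a solution $t\in I$, and
$$
g=|\theta'|/\theta'',\qquad\Phi_{m\nu}=\nu t/h+m\theta(t).
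$$
For fixed $\nu$ and $I$, in the settings of Theorems~\ref{B} and~\ref{C}, the error is $o(\sqrt\Lambda)$ in $L^2$.
\item[(ii)] For $0\le V\le\Lambda^\alpha$,
$$
\Bigl\|\sum_{\tau_k\in I}w(\tau_k)\sigma(\tau_k/h)+\frac1\pi\sum_{\nu\le V}\frac{\Imag F_\nu}\nu\Bigr\|_2\ll\sqrt\Lambda\,\bigl((1+V)^{-1/2}+\Lambda^{-\alpha/5}\bigr).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply (T2) to $f(k)=\nu\tau_k/h$, with $L\asymp\Lambda$ and $A=\nu N$. We have $f'=\nu/(h\theta')$ and $f''=-\nu\theta''/(h\theta'^3)$. Where $f'=-m$, we have $f+mk=\Phi_{m\nu}+ma-m/2$. This gives the formula. The last assertion is clear if $M\to\infty$. In Theorem~\ref{C}, for all but finitely many $s$, the endpoint values of $f'$ converge to non-integers. The error is then $O(1)$, and bounded convergence applies.

(ii) Let $V_0=\Lambda^{1/2+\alpha}$. We claim that, for $U\le V_0$ and constants $|c_\nu|\le1$,
\begin{equation}\label{dyadic}
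\Bigl\|\sum_{U\le\nu<2U}c_\nu F_\nu\Bigr\|_2\ll U\sqrt\Lambda\,\bigl(U^{-1/2}+\Lambda^{-\alpha/4}(\log\Lambda)^{O(1)}\bigr).
\end{equation}
Then (ii) follows from (T1) with degree $V_0$, by summing over dyadic $U$. The constant terms of $\sigma^\pm$ contribute $O(\Lambda/V_0)$.

The error terms in (i) are acceptable in \eqref{dyadic}. The main terms have $m\asymp UM$. Each is present for an interval of $\xi$, on which its amplitude has size and total variation $O(\sqrt{\Lambda/(UM)})$. There are $O(U^2M)$ of them, so the diagonal contributes $O(U\Lambda)$ to the mean square.

For the cross terms put $y=\log(m/\nu)$ and $\zeta=y+2\xi+\log(c_i/(ud_i))$. The quantity $h\Phi_{m\nu}/\nu$ is the critical value of $t+e^yh\theta(t)$. By \eqref{theta}, the critical point is $\zeta+\text{small}$ and the critical value is $\zeta+1+\text{small}$. Therefore
$$
h\,\partial_\xi\Phi_{m\nu}=\nu p(y,\xi),\qquad p=1-\zeta+\text{small}.
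$$
Let $\Psi=h\,\partial_\xi(\Phi_{m\nu}-\Phi_{m'\nu'})$. By the mean value theorem,
$$
\begin{pmatrix}\Psi\\ \partial_\xi\Psi\end{pmatrix}
=\begin{pmatrix}1-\zeta+\text{small}&-1+\text{small}\\-2+\text{small}&\text{small}\end{pmatrix}
\begin{pmatrix}\nu-\nu'\\ \nu'(y-y')\end{pmatrix}.
$$
The entries are $O(\log\Lambda)$. The determinant is close to $-2$, because $(1+t)(|x_0|e^{-t}+h)$ is uniformly close to $0$; for linear $b$ only the term $h$ occurs. The vector on the right has length comparable to $\delta=|\nu-\nu'|+|m-m'|/M$. Thus
$$
|\Psi|+|\partial_\xi\Psi|\gg\delta/\log\Lambda,\qquad \Psi,\ \partial_\xi\Psi,\ \partial_\xi^2\Psi\ll\delta\log\Lambda .
$$
We can therefore cut the range of $\xi$ into $(\log\Lambda)^{O(1)}$ intervals, on each of which the first or the second derivative of $\Phi_{m\nu}-\Phi_{m'\nu'}$ has modulus $\gg N\delta/\log\Lambda$. By the derivative tests, the oscillatory integral is $\ll(N\delta)^{-1/2}(\log\Lambda)^{O(1)}$.

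The sum of $\delta^{-1/2}$ over $(m',\nu')\ne(m,\nu)$ is $O(U^{3/2}M)$. So, up to logarithms, the cross terms contribute
$$
\frac\Lambda{UM}\cdot U^2M\cdot\frac{U^{3/2}M}{\sqrt N}=U^2\Lambda\sqrt{\frac{UM}\Lambda}\le U^2\Lambda^{1-\alpha/2}.
$$
This proves \eqref{dyadic}.
\end{proof}

\subsection{Sums along the computed solution}

We first make a convention for a first order method applied to a linear system. If $\Pi$ is its stability function, we replace $h$ throughout by $h'=-\log\Pi(-h)=h+O(h^2)$. One exact step of the method then differs from $\phi_{h'}(X)$ by $O(h^2|X^+|)$. The law of $h'$ has density $1+O(H)$ with respect to the uniform law on an interval whose endpoints have moved by $O(H^2)$. In Theorem~\ref{A}, $(h'-h)/u\to0$. So none of our statements is affected.

Define $T$ by $W(T)=\Lambda^\gamma N/S$, so that $\Lambda^{1/2}\ll W(T)\le\Lambda^{1+\gamma}$. Put
$$
\Gamma=M+\Lambda^{1/2+6\gamma},\qquad R=\Lambda^{-\gamma}S,
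$$
except that $R=\Lambda^{-\gamma}S+\Lambda$ for a first order method applied to a nonlinear system. By (H3), $R=o(S)$. Let
$$
E_n=X_n-x(t_n),\qquad Y_n=\frac{e^{-\lambda t_n}E_n}u,\qquad
\Theta_{n,i}=-\frac{\beta_{n,i}}{ud_i(t_n)}=\theta_i(t_n)+a_{n,i}.
$$
The shifts $a_{n,i}$ carry the feedback of the earlier errors. When $\Theta_{n,i}$ is a half-integer, we give $\psi(\Theta_{n,i})$ the value $\pm\frac12$ chosen by the machine. Since $y-\psi(y)$ is non-decreasing, $a^-<a_{n,i}<a^+$ implies
\begin{equation}\label{bracket}
\psi(\theta_i(t_n)+a^+)-\Delta\le\psi(\Theta_{n,i})\le\psi(\theta_i(t_n)+a^-)+\Delta,\qquad\Delta=a^+-a^- .
\end{equation}

For a binade $J$ let $W_J=\sup_JW$. Let $\mathcal G_J$ consist of the multiples of $HR$ of modulus at most $C_0W_JHS\Lambda^{10\gamma}$, with $C_0$ a large constant. It has $O(W_J\Lambda^{11\gamma})$ elements. Let $\Omega$ be the event that
$$
\sum_{a\in\mathcal G_J}\mathcal V_J(a)^2\le W_J\Lambda^{1+12\gamma}
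$$
for every binade $J$, of either component, that meets $[0,T]$. By Lemma~\ref{sieve}, $\PP(\Omega^c)\ll\Lambda^{-\gamma/2}$. If $H=o(u^{2/3})$, we instead let $\Omega$ contain every $h$, and use the trivial bound $\mathcal V_J(a)\ll\Lambda=o(M)$.

\begin{proposition}\label{apriori}
On $\Omega$ we have $|Y_n|\ll\Gamma$ for $t_n\le T$. Moreover, for $0\le t_*\le T$,
\begin{equation}\label{Zsum}
\frac Zu=\sum_i\sum_{t_n<t_*}w_i(t_n)\psi(\Theta_{n,i})+O\bigl(R+\Gamma W(t_*)^{-1/4}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The error recursion.} Suppose that $t_{n_0}\le T$ and that
$$
\mathcal Y=\max_{n\le n_0}|Y_n|\le\Lambda^{10\gamma}S ,
$$
as is the case for $n_0=0$. Consider only $n\le n_0$. Then $|E_n|\le\Lambda^{11\gamma-1}e^{-t_n}$.

Write $\beta_n=\phi_h(X_n)-X_n+r_n$. In the three cases of (H3), the truncation part of $r_n$ is respectively $O(h^3|X_n|)$, $O(h^2|E_n|)$ and $O(h^2|X_n|)$. In every case $r_n\ll Ruhe^{-t_n}$. Taylor expansion gives
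\begin{equation}\label{shift}
a_{n,i}=-\frac{he^{\lambda t_n}}{d_i}\,Db_i(x(t_n))\,Y_n+O\bigl(H(R+W\mathcal Y\Lambda^{-1/2})\bigr).
\end{equation}

If $X_{n,i}$ and $X_{n,i}+\beta_{n,i}$ both lie in $[d_i,2d_i]$, the error of the final rounding is exactly $ud_i\psi(\Theta_{n,i})$. This condition fails only when $x_i(t_n)$ is within relative distance $O(h+uW\mathcal Y)$ of a power of $2$. That happens for $O(1+W\mathcal Y/\Lambda)$ steps per unit time. Hence
\begin{equation}\label{rec}
E_{n+1}=D\phi_h(x(t_n))E_n+\bigl(ud_i\psi(\Theta_{n,i})\bigr)_{i=1,2}+\rho_n ,
\end{equation}
where $\rho_n$ collects $r_n$, the exceptional steps and a term $O(h|E_n|^2)$. Over a unit time interval,
$$
\sum|\rho_n|\ll ue^{-t}\bigl(R+W\mathcal Y\Lambda^{11\gamma-1}\bigr).
$$
In total, $\sum e^{-\lambda t_n}|\rho_n|\ll uR$.

\smallskip
\emph{Blocks.} Let $\Lambda^{-14\gamma}\le\eta\le\eta_0$, where $\eta_0$ is a small constant. Partition $[0,T]$ into blocks $I$ on which $d_1$ and $d_2$ are constant, with $t_*$ among the endpoints. We take their lengths to be at most $\eta_I=\eta W(\inf I)^{-1/4}$, with $O(1/\eta_I)$ blocks per unit time. Note that $\eta_I\ge\Lambda^{-1/2}$.

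Let $\mathcal D_I$ be the maximum of $|\sum_{t_n\in I'}\psi(\theta_i(t_n)+a)|$ over $i$, over intervals $I'\subset I$, and over $a$ in the relevant grid. By Lemma~\ref{euler}, on $\Omega$ we have $\mathcal D_I\ll M+\mathcal D_I'$, where $\sum\mathcal D_I'^2\ll W\Lambda^{1+12\gamma}$ over the blocks in a unit time interval. In particular $\mathcal D_I\ll\Gamma W^{1/2}$.

On each block choose the closest grid points with $a_i^-<a_{n,i}<a_i^+$ for all $t_n\in I$, and let $\Delta_I=\max_i(a_i^+-a_i^-)$. By \eqref{bracket},
\begin{equation}\label{blocksum}
\max_{i,\,I'\subset I}\Bigl|\sum_{t_n\in I'}\psi(\Theta_{n,i})\Bigr|\ll\mathcal D_I+\eta_IN\Delta_I .
\end{equation}
Equations \eqref{shift} and \eqref{rec} give, respectively,
\begin{align*}
N\Delta_I&\ll R+W(\osc_IY+\eta_I\mathcal Y),\\
W\osc_IY&\ll R+\mathcal D_I+\eta_IN\Delta_I+\eta_IW\mathcal Y .
\end{align*}
As $\eta_0$ is small, we can absorb the term $\eta_IN\Delta_I$. Thus $N\Delta_I\ll R+\mathcal D_I+\eta_IW\mathcal Y$. Summing, with the Cauchy--Schwarz inequality for the $\mathcal D_I'$,
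\begin{equation}\label{width}
\sum_IW^{-1}\eta_IN\Delta_I\ll R+M+\eta^{1/2}\Lambda^{1/2+6\gamma}+\eta\mathcal Y .
\end{equation}

The propagator $D\phi_{t-t'}(x(t'))$ and its $t'$-derivative are $O(e^{\lambda(t-t')})$. Solve \eqref{rec} by variation of constants, and sum by parts on each block. For $n\le n_0+1$ this gives
$$
|Y_n|\ll R+\sum_IW^{-1}(\mathcal D_I+\eta_IN\Delta_I)\ll\Gamma/\eta+\eta\mathcal Y .
$$
With $\eta$ a sufficiently small constant, we obtain first $\mathcal Y\ll\Gamma$ and then $|Y_{n_0+1}|\ll\Gamma$. Since $\Gamma=o(\Lambda^{10\gamma}S)$, the first assertion follows by induction on $n_0$.

Let $n_1$ be the last index with $t_{n_1}\le T$. We have $\ell(t_{n+1})D\phi_h(x(t_n))=\ell(t_n)$. So \eqref{rec} shows that $\ell(t_{n_1})E_{n_1}/u$ equals the sum in \eqref{Zsum}, taken over $n<n_1$, up to $O(R)$. By \eqref{blocksum} and the bound on $\Delta_I$, the blocks after $t_*$ contribute $O(R+\Gamma W(t_*)^{-1/4})$.

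\smallskip
\emph{The exit.} The bound on $E_n$ shows that $n_*>n_1$. Write the stable manifold as $x^+=\varphi(x^-)$, where $\varphi(y)=O(y^2)$, and put
$$
Q(x)=\bigl(x^+-\varphi(x^-)\bigr)(x^-/\bar x_0)^\lambda .
$$
In the cone $|x^+|\le2x^-$, the logarithmic derivatives along the flow of $x^+-\varphi(x^-)$ and of $x^-$ are $\lambda+O(x^-)$ and $-1+O(x^-)$. Since $h^2\ll u$, we have $X_{n+1}=\phi_h(X_n)+O(u|X_n|)$. So for $n_1\le n<n_*$,
$$
Q(X_{n+1})=Q(X_n)\bigl(1+O(hX_n^-)\bigr)+O\bigl(u(X_n^-)^{1+\lambda}\bigr).
$$
As $u=o(h)$, we also have $X_n^-\ll e^{-T}e^{-(t_n-T)/2}$. The additive errors therefore sum to $O(uN/W(T))=O(uR)$.

If $n_*<\infty$, then $Q(X_{n_*})=Z(1+O(h+e^{-T}))$. Otherwise $Q(X_n)\to0=Z$. In both cases
$$
Z=Q(X_{n_1})\bigl(1+O(h+e^{-T})\bigr)+O(uR).
$$
Finally, the differential of $x^+-\varphi(x^-)$ at $x(t)$ annihilates $\dot x(t)$, so it equals $e^{\lambda t}\ell(t)(1+O(e^{-t}))$. Hence
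$$
Q(X_{n_1})=\ell(t_{n_1})E_{n_1}+O\bigl(u\Gamma(e^{-T}+\Lambda^{11\gamma-1})\bigr).
$$
For small $\gamma$, all these errors are $O(uR)$.
\end{proof}

In the ranges of Theorems~\ref{B} and~\ref{C} the feedback is negligible.

\begin{proposition}\label{frozen}
Suppose that $M\le\Lambda^{1/2-2\alpha}$, and define $t_*$ by $W(t_*)=\Lambda^{28\gamma}$. Outside an event of probability $O(\Lambda^{-\gamma/2})$,
$$
Z/u=Z^\circ+O(\Lambda^{1/2-\gamma}),\qquad Z^\circ=\sum_i\sum_{\tau_k(0)<t_*}w_i(\tau_k)\sigma(\tau_k/h),
$$
where the inner sum runs over the crossing times of all binades of component $i$.
\end{proposition}

\begin{proof}
The error in \eqref{Zsum} is $O(\Lambda^{1/2-\gamma})$. Use the blocks with $\eta=\Lambda^{-14\gamma}$. Since $\mathcal Y\ll\Gamma$, the sum \eqref{width} is also $O(\Lambda^{1/2-\gamma})$. As $w_i$ has constant sign, \eqref{bracket} reduces the problem to bounding the differences
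$$
\sum_{t_n\in I}w_i(t_n)\bigl(\psi(\theta_i(t_n)+a)-\psi(\theta_i(t_n))\bigr)
$$
for the $\Lambda^{O(\gamma)}$ pairs consisting of a block $I\subset[0,t_*]$ and a grid shift $a$. These shifts satisfy $M|a|\ll\Lambda^{-1/2+38\gamma}$.

By Lemma~\ref{euler} and Lemma~\ref{dual}(ii), such a difference has $L^2$ norm
$$
\ll\Lambda^{1/2-\alpha/5}+\sum_{\nu\le\Lambda^\alpha}\nu^{-1}\|F_\nu(a)-F_\nu(0)\|_2 .
$$
The index sets of $F_\nu(a)$ and $F_\nu(0)$ differ in $O(1)$ elements. As a function of $k$,
$$
w_i(\tau_k(a))\,e\bigl(\nu(\tau_k(a)-\tau_k(0))/h\bigr)-w_i(\tau_k(0))
$$
has size and total variation $O(\nu M|a|)=O(\Lambda^{-1/3})$. Partial summation and Lemma~\ref{sieve} give $\|F_\nu(a)-F_\nu(0)\|_2\ll\Lambda^{1/4}$.

So the moduli of all the differences sum to a quantity of $L^2$ norm $O(\Lambda^{1/2-\alpha/5+O(\gamma)})$. By Chebyshev's inequality we may replace $\Theta_{n,i}$ by $\theta_i(t_n)$ in \eqref{Zsum}. Now apply Lemma~\ref{euler} with $a=0$ on each binade.
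\end{proof}

The weights on a binade $J$ are $O(1/W_J)$. So Lemma~\ref{dual} has the following consequence in the settings of Theorems~\ref{B} and~\ref{C}.

\smallskip\noindent
($*$) \emph{We have $\|Z^\circ\|_2\ll\sqrt\Lambda$. To any prescribed accuracy, $Z^\circ/\sqrt\Lambda$ is approximated in $L^2$, for all small $u$, by the main terms of $-\Imag F_\nu/(\pi\nu\sqrt\Lambda)$ for a fixed finite set of binades and of values of $\nu$.}

\section{Explicit calculation of the hitting distributions}

\subsection{Small step sizes}

\begin{proof}[Proof of Theorem~\ref{A}]
Here $\Gamma\asymp S\asymp M$. We work on $\Omega$, and $o(1)$ denotes a quantity that tends to $0$ in probability, and uniformly in $h$ if $H=o(u^{2/3})$. Fix an interval $J$ on which $d_1$ and $d_2$ are constant. We shall show that
\begin{equation}\label{goal}
\frac{h^2}u\sum_{t_n\in J}w_i\psi(\Theta_{n,i})=-\bigl[P_iG(\theta_i)\bigr]_J-\frac1{12}\int_JP_i\,\partial_ib_i\,dt+o(1).
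\end{equation}
This suffices. Indeed, $\theta_i=(h/u)\omega_i+O(1/M)$, and at a jump of $d_i$ the function $P_i$ is divided by $4$ while $\omega_i$ is doubled. So we sum \eqref{goal} over the intervals in $[0,t_*]$, use \eqref{Zsum}, and let $t_*\to\infty$. The convergence in law then follows from the Kronecker--Weyl theorem.

By symmetry take $i=1$. The crossing sums in Lemma~\ref{euler} are $o(M)$ for all grid shifts, and $1/(h\theta_i')=-(u/h^2)(d_i/\ddot x_i)(1+O(h))$. So the first term of \eqref{goal} is what we obtain with $\theta_1(t_n)$ in place of $\Theta_{n,1}$. It remains to evaluate the effect of the shifts.

\smallskip
\emph{The form of the shifts.} By Proposition~\ref{apriori} and \eqref{shift}, $a_{n,i}\ll1/\Lambda$ on $J$. Apply \eqref{bracket} with grid points $a^\pm\ll1/\Lambda$, and then Lemma~\ref{euler}. Uniformly in $I\subset J$,
$$
\frac{h^2}u\sum_{t_n\in I}\psi(\Theta_{n,i})=-\Bigl[\frac{d_iG(\theta_i)}{\ddot x_i}\Bigr]_I+O(|I|)+o(1).
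$$
By \eqref{rec}, the bounded sequence $(h/u)^2E_{n,i}+d_i^2G(\theta_i(t_n))/\ddot x_i(t_n)$ has increments $O(|t_n-t_{n'}|)+o(1)$. It is therefore within $o(1)$ of a function of $t_n$ with bounded Lipschitz norm. Substituting in \eqref{shift}, we find that
$$
a_{n,1}=\frac uh\bigl(f(t_n,\theta_1(t_n),\theta_2(t_n))+o(1)\bigr),\quad
f(t,y_1,y_2)=L(t)+\sum_i\frac{d_i^2\,\partial_ib_1}{d_1\ddot x_i}G(y_i).
$$
The function $L$ depends on $h$ and $u$, but it lies in a fixed bounded set of Lipschitz functions.

\smallskip
\emph{The steps close to a crossing.} Let $\pi$ be the measure on $J\times(\mathbb R/\mathbb Z)\times\mathbb R$ that puts mass $h\Lambda$ at each point
$$
\bigl(t_n,\ \theta_2(t_n),\ y_{nk}\bigr),\qquad y_{nk}=\Lambda\bigl(k+\tfrac12-\theta_1(t_n)\bigr),\quad t_n\in J,\ k\in\mathbb Z .
$$
We claim that $\pi$ converges vaguely to Lebesgue measure. It is enough to test it against $1_I(t)\,e(l\vartheta)\,1_{(y,y']}$, for fixed $I\subset J$, $l\in\mathbb Z$ and $y<y'$.

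Put $a=y/\Lambda$ and $a'=y'/\Lambda$. Then $y<y_{nk}\le y'$ means $\tau_k(a)<t_n\le\tau_k(a')$. The number of such $n$ is
$$
\frac{\tau_k(a')-\tau_k(a)}h-\sigma(\tau_k(a')/h)+\sigma(\tau_k(a)/h).
$$
On this time interval $\theta_2$ varies by $O(1/\Lambda)$, so we may evaluate it at either endpoint. The $O(1)$ values of $k$ at the ends of $I$ contribute $o(1)$. By the last part of Lemma~\ref{sieve}, the $\sigma$-terms contribute $O(\Lambda^{1/2}\log^3\Lambda/M)=o(1)$ in $L^2$. If $H=o(u^{2/3})$, they contribute $O(\Lambda/M)=o(1)$ for every $h$. What remains is
$$
(y'-y)\sum_{\tau_k\in I}\frac{e(l\theta_2(\tau_k))}{|\theta_1'(\tau_k)|}+o(1).
$$
For $l=0$ this tends to $(y'-y)|I|$. For $l\ne0$, note that
$$
\theta_2(\tau_{k+1})-\theta_2(\tau_k)=\frac{d_1\ddot x_2}{d_2\ddot x_1}(\tau_k)+o(1).
$$
The function $\ddot x_2/\ddot x_1$ is analytic and has the irrational limit $c_2/c_1$ as $t\to\infty$. So $ld_1\ddot x_2/(d_2\ddot x_1)$ is an integer at only finitely many points of $J$. Away from these, summing geometric progressions over long runs of $k$ shows that the sum tends to $0$. This proves the claim.

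\smallskip
\emph{The drift.} We have $\psi(\Theta_{n,1})-\psi(\theta_1(t_n))=a_{n,1}-\iota_n$. Here $\iota_n=\operatorname{sgn}a_{n,1}$ if some $y_{nk}$ lies between $0$ and $\Lambda a_{n,1}$, and $\iota_n=0$ otherwise, with a convention at the endpoints. The phases move by $O(1/M)$ per step, at speed $\asymp\Lambda$, and $G$ has mean zero. Hence
$$
\frac{h^2}u\sum_{t_n\in J}w_1a_{n,1}=\int_Jw_1L\,dt+o(1).
$$
When $\iota_n\ne0$, we have $\|\theta_1(t_n)-\frac12\|\ll1/\Lambda$. So $h\Lambda\sum w_1\iota_n$ is the signed integral of $w_1$, with respect to $\pi$, over the region between $0$ and $(H/h)(f(t,\frac12,\vartheta)+o(1))$.

The functions $(H/h)f$ lie in a compact subset of the continuous functions. Since $\pi$ is positive, we can enclose these regions between those of a finite family, with arbitrarily small loss in Lebesgue measure. The claim therefore applies uniformly to them, and
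$$
\frac{h^2}u\sum_{t_n\in J}w_1\iota_n=\int_Jw_1\Bigl(L+\frac{d_1\,\partial_1b_1}{\ddot x_1}G(\tfrac12)\Bigr)dt+o(1).
$$
On subtracting, the unknown function $L$ cancels. As $G(\frac12)=\frac1{12}$, we obtain \eqref{goal}.
\end{proof}

\subsection{Intermediate step sizes}

For a linear system, the terms in Lemma~\ref{dual}(i) are explicit. On the binade $d_i=2^{-j}$, put $q=2^jm/\nu$ and $\kappa'=h(1-e^{-h})/u$. Then $g=1$ and
\begin{equation}\label{linear}
e^{t}=\kappa'c_iq,\qquad w_i(t)=\ell_{\infty,i}2^{-j}(\kappa'c_iq)^{-\lambda},\qquad
\Phi_{m\nu}=\frac\nu h\bigl(1+\log(\kappa'c_iq)\bigr).
\end{equation}
The term is present when $1\le\nu/(m\kappa')<2$ and $\kappa'c_iq\ge1$.

\begin{proof}[Proof of Theorem~\ref{B}]
Since $u\sqrt\Lambda=\sqrt{uH}$, the first assertion follows from Proposition~\ref{frozen} and ($*$). Now let $b$ be linear. We have $M\to\infty$ and $M^3/N=M^2/\Lambda\to0$.

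Fix a binade and $\nu$. By \eqref{linear}, the main term of $F_\nu/\sqrt\Lambda$ is a bounded factor times
\begin{equation}\label{zeta}
M^{-1/2}\sum_{y_1/\kappa'<m\le y_2/\kappa'}(-1)^m(M/m)^{1+\lambda}\,m^{2\pi\mathrm i\nu/h},
\end{equation}
for constants $0<y_1<y_2$. Divide the range of $s$ into $K$ equal parts, and freeze the limits of summation on each part. This changes $O(M/K+1)$ terms. Cross terms have expectation $O_K(M/(N|m-m'|))$, so the change has mean square $O(1/K)+o(1)$.

To the frozen sums apply partial summation, the identity
$$
\sum_{m\le y}(-1)^mm^{\mathrm it}=2^{1+\mathrm it}\sum_{m\le y/2}m^{\mathrm it}-\sum_{m\le y}m^{\mathrm it},
$$
and (T3) with $A\asymp N$. Their $L^1$ norm is $O(K(\log\log M)^{-1/4})$. Letting $u\to0$ and then $K\to\infty$, we see that \eqref{zeta} tends to $0$ in $L^1$. By ($*$), $Z/\sqrt{uH}\to0$ in probability.

For the lower bounds, let $\mathcal M$ be the imaginary part of the main term of $F_1/\sqrt\Lambda$, for one fixed binade $d_1=2^{-j}$ of the first component. The equation $m_1m_2=m_3m_4$ has $O(M^2\log M)$ solutions with all $m_r\asymp M$. The other quadruples contribute $O(M^{2+o(1)}/N)$ to the fourth moment of \eqref{zeta}. So $\E\mathcal M^4\ll\log M$.

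Next we correlate $\mathcal M$ with the main terms in ($*$). Each correlation is a sum of $O(M^2)$ oscillatory integrals, with amplitudes $O(1/M)$ and phases $\Phi_{m1}\pm\Phi_{m'\nu}$. If the sign is plus, or if $\nu\ne1$, the second derivative of the phase with respect to $1/h$ has modulus $\asymp1/N$. These terms contribute $O(MN^{-1/2})=o(1)$. Otherwise the phase is $h^{-1}\log\varrho$, where $\varrho=c_12^jm/(c_i2^{j'}m')$. There are three cases.
\begin{itemize}
\item Terms with $|\log\varrho|\ge M^{-2}$ contribute $O(M^3/N)=o(1)$.
\item If $i=1$ and $|\log\varrho|<M^{-2}$, then $\varrho=1$. The two critical times coincide, so $j=j'$ and $m=m'$.
\item If $i=2$ and $|\log\varrho|<M^{-2}$, then $\|2^{j'-j}m'c_2/c_1\|\ll1/M$. Since $c_2/c_1$ is irrational, there are $o(M)$ such pairs.
\end{itemize}
Only the diagonal survives. Hence $\E\mathcal M^2\asymp1$, and $|\E Z^\circ\mathcal M|\gg\sqrt\Lambda$.

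For any event $\mathcal E$, H\"older's inequality gives
$$
\E|Z^\circ\mathcal M|1_{\mathcal E}\ll\sqrt\Lambda\,\bigl(\PP(\mathcal E)\log M\bigr)^{1/4}.
$$
Taking $\mathcal E=\{|Z^\circ|>2c_0\sqrt\Lambda\}$, with $c_0$ small, shows that this event has probability $\gg1/\log M$. The exceptional event of Proposition~\ref{frozen} has probability $o(1/\log M)$, so the tail bound for $Z$ follows. By the same inequality, the exceptional event contributes $o(\sqrt\Lambda)$ to $\E Z^\circ\mathcal M$. Applying the Cauchy--Schwarz inequality on its complement gives $\E Z^2\gg u^2\Lambda$.
\end{proof}

\subsection{Critical step sizes}

\begin{proof}[Proof of Theorem~\ref{C}]
(a) By Proposition~\ref{frozen} and ($*$), $\sqrt h\,Z/u$ is approximated in probability, to any accuracy, by finite sums of the terms
\begin{equation}\label{terms}
-\frac{(-1)^m}{\pi m\sqrt\nu}\,w_i(t)\sqrt{g(t)}\,\sin\bigl(2\pi\Phi_{m\nu}+\tfrac\pi4\bigr).
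\end{equation}
These are indexed by $(i,j,m,\nu)$, where $d_i=2^{-j}$ and $\nu\asymp m\kappa$. Their amplitudes converge boundedly to functions of $s$. With $q=2^jm/\nu$, we have $\Phi_{m\nu}=\nu h^{-1}\mathcal F_i(qh^2/u,h)$, where $\mathcal F_i(y,h)$ is the critical value in $t$ of
$$
t+y\bigl(x_i(t)-x_i(t+h)\bigr)/h .
$$
This is analytic in $(y,h)$. The function $\mathcal F_i(y,0)$ is analytic on $[1/\ddot x_i(0),\infty)$, and equals $1+\log(c_iy)+O(1/y)$ as $y\to\infty$.

Expand a product of $K$ terms \eqref{terms} into exponentials. Let the integers $\nu_1,\dots,\nu_K$ carry the signs, and put $q_r=2^{j_r}m_r/|\nu_r|$. The total phase is $H^{-1}\Phi^0(s)+\Phi^1(s)+o(1)$, with $\Phi^1$ independent of $u$ and
$$
\Phi^0(s)=s^{-1}\sum_r\nu_r\mathcal F_{i_r}(q_r\kappa s^2,0).
$$
If $\Phi^0$ is not constant, the expectation tends to $0$. If it is constant, continue it analytically and let $s\to\infty$. This shows that $\Phi^0\equiv0$, so that the expectation converges, and that
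\begin{equation}\label{relation}
\sum_r\nu_r=0,\qquad\sum_r\nu_r\log(c_{i_r}q_r)=0 .
\end{equation}
So every finite sum of terms \eqref{terms} is bounded and has convergent moments. It therefore converges in law, and (a) follows.

\smallskip
(c) By \eqref{linear}, $e(\Phi_{m\nu})=(z_i\chi(q))^\nu$, where $z_i=e(h^{-1}(1+\log(\kappa'c_i)))$ and $\chi(q)=e(h^{-1}\log q)$. By the argument just given, a character $z_1^{l_1}z_2^{l_2}\chi(q)$ tends weakly to $0$, as a function of $s$, unless $l_1+l_2=0$ and $(c_1/c_2)^{l_1}q=1$. By hypothesis, this leaves only the trivial character. So $s,z_1,z_2$ and the $\chi(p)$ are jointly equidistributed in the limit. Since $\kappa'\to\kappa s^2$, we obtain the stated series. Its terms are orthogonal and square summable.

\smallskip
(b) For $K=2$, condition \eqref{relation} forces $|\nu_1|=|\nu_2|$ and $c_{i_1}q_1=c_{i_2}q_2$. By (H1), $i_1=i_2$ and $q_1=q_2$. The critical times then agree, so $j$ and $m$ agree as well. Thus distinct terms \eqref{terms} are orthogonal in the limit $u\to0$. For given $(i,j,m)$, their total mean square is $O(m^{-2}W_J^{-2})$, uniformly in $\kappa\ge1$. At an arbitrarily small cost in $L^2$, we may therefore restrict to $m\le m_0$ and $j\le j_0$. For large $\kappa$, we may also discard any set of $\nu$ of small natural density.

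The rational span of $\log c_1$, $\log c_2$, $\log2$ and the $\log m$, $m\le m_0$, is finite dimensional. Choose $p_0$ so large that its intersection with the span of the logarithms of all primes involves only primes $p\le p_0$. Write $\nu=\nu'\nu''$, where $\nu'$ is the part composed of the primes $p\le p_0$. Retain only those $\nu$ for which $\nu'\le\nu_0$ and $\nu''$ is squarefree. Taking first $p_0$ and then $\nu_0$ large, the retained integers have a density $\vartheta$ as close to $1$ as we wish.

Each retained term has amplitude $O(\kappa^{-1/2})$. We show that, as $\kappa\to\infty$, all but $o(\kappa^{K/2})$ solutions of \eqref{relation} consist of pairs of identical terms with opposite signs. Fix the $i_r,j_r,m_r,\nu_r'$ and the signs. By the choice of $p_0$, the second relation in \eqref{relation} implies
$$
\sum_{r:\,p\mid\nu_r}\nu_r=0\qquad\text{for every prime }p>p_0 .
$$
Let $\mathcal W\subset\mathbb R^K$ be the span of the vectors $(1_{p\mid\nu_r})_r$, $p>p_0$. There are finitely many possibilities for $\mathcal W$. Fix one, of dimension $d$. Then
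$$
(\nu_r)_r\in\mathcal W^\perp,\qquad(\log\nu_r'')_r\in\mathcal W .
$$
The first condition leaves $O(\kappa^{K-d})$ solutions and the second leaves $O(\kappa^d)$. So we may assume that $d=K/2$.

For each integer vector $n\in\mathcal W^\perp$, the solutions satisfy $\prod_r(\nu_r/\nu_r')^{2n_r}=1$. If one of these equations is not an identity on $\mathcal W^\perp$, there are $O(\kappa^{d-1})$ solutions. Suppose that they are all identities. The coordinates are non-zero linear forms on $\mathcal W^\perp$, and we group them into classes of proportional forms. By unique factorisation of polynomials, every $n\in\mathcal W^\perp$ has zero sum over each class. So each class has at least two members. There are at least $K/2$ classes, since the forms span the dual of $\mathcal W^\perp$. Hence the classes are pairs $\{r,r'\}$, with $\nu_r=-\nu_{r'}$.

Now \eqref{relation} becomes a linear equation in the $K/2$ free variables. It has $O(\kappa^{K/2-1})$ solutions, unless $c_{i_r}2^{j_r}m_r=c_{i_{r'}}2^{j_{r'}}m_{r'}$ for every pair. In that case, as for $K=2$, the two terms in each pair are identical. This proves the assertion.

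It remains to sum over the pairings. Tuples that admit more than one pairing number $O(\kappa^{K/2-1})$. In the limit $u\to0$, the critical time satisfies $\nu=m\kappa s^22^j\ddot x_i(t)$, so $|d\nu|/\nu=dt/g$. For every $s$, the sum of the mean squares of the retained terms is thus a Riemann sum, which tends as $\kappa\to\infty$ to
$$
\Sigma_0^2=\frac\vartheta{2\pi^2}\sum_{m\le m_0}\frac1{m^2}\sum_i\int_{d_i\ge2^{-j_0}}w_i^2\,dt .
$$
So the $K$th moment tends to $0$ for odd $K$, and to $(K-1)!!\,\Sigma_0^K$ for even $K$. Finally, $\Sigma_0\to\Sigma$ as the restrictions are removed.
\end{proof}

\section{Comparison with numerical experiments}

We report no new computations of trajectories, but we evaluate our formulae for the system of \cite{MT}. It is linear, with $\lambda=1$ and
$$
x_0=c=v_-=(\cos\varphi,\sin\varphi),\qquad v_+=(-\sin\varphi,\cos\varphi),\qquad\varphi=\pi/5 .
$$
The number $\tan\varphi=\sqrt{5-2\sqrt5}$ has a Galois conjugate of different modulus, so none of its non-zero integer powers is rational. All three theorems therefore apply. The angles $0$ and $\pi/4$, which were found to be degenerate in \cite{MT}, are excluded by (H1).

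\subsection{The Gaussian limit}

Summing over binades gives
$$
\Sigma^2=\frac1{12}\Bigl(\frac18-\frac{\tan^2\varphi+\cot^2\varphi}{40}\Bigr),\qquad\Sigma\approx0.07328 .
$$
The hitting point lies at distance asymptotic to $|2Z|^{1/2}$ from the origin. For $Z\sim N(0,\Sigma^2u^2/h)$, this distance has the density $ay\exp(-\pi a^2y^4/16)$ fitted in \cite{MT}, with
$$
ah^{-1/2}=\sqrt{2/\pi}\,/(\Sigma u)\approx10.89/u .
$$
(The variance in \cite{MT} is printed with a factor $h$, but the fitted parameter there corresponds to $h^{-1}$, as here.) The prediction in \cite{MT} determines this constant to within a factor of $2$. Our value compares with their measurements as follows.
\begin{center}
\begin{tabular}{lccc}
&$10.89/u$&Euler \cite{MT}&RK4 \cite{MT}\\ \hline
$u=2^{-23}$&$9.13\times10^{7}$&$9.411\times10^{7}$&$9.27\times10^{7}$\\
$u=2^{-52}$&$4.90\times10^{16}$&$4.956\times10^{16}$&$4.746\times10^{16}$
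\end{tabular}
\end{center}
These experiments include step sizes far above $\sqrt u$. The agreement suggests that the law in Theorem~\ref{C}(b) persists there, which we have not proved.

\subsection{Biased exits}

In this example $P_i=\ell_{\infty,i}d_i^2/c_i$, $\omega_i(0)=2c_i$, and $\omega_i(t-)=1$ at every jump. Also $B_{22}=-B_{11}=\cos2\varphi$. Thus
$$
\bar{\mathcal A}=-\frac{\cos2\varphi}{144}\Bigl(\tan\varphi\,\log(16\cos^3\varphi)+\cot\varphi\,\log(16\sin^3\varphi)\Bigr)\approx-0.00681 .
$$
The frequencies $1$, $2\cos\varphi$ and $2\sin\varphi$ are rationally independent. So in the range of Theorem~\ref{A}, $(h/u)^2Z$ converges in law to
$$
\frac{\cot\varphi}{32}U_2^2-\frac{\tan\varphi}{32}U_1^2-\frac{\cot\varphi-\tan\varphi}{12}\bigl(U_0-\tfrac12\bigr)_++\bar{\mathcal A},
$$
where $U_0,U_1,U_2$ are independent and uniform on $[0,1]$. With the coefficients rounded to four decimals,
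$$
\PP(Z>0)\to\E\Bigl(1-\sqrt{0.1584+0.5279\,U_1^2+1.2590\,(U_0-\tfrac12)_+}\Bigr)_+ .
$$
Dropping the last term and applying Jensen's inequality shows that this is less than $0.47$. Quadrature gives about $0.33$. The model of independent errors gives $1/2$.

The bias can be complete. Take any linear system that satisfies (H1) and has $\lambda=1$, and put $p=\ell_{\infty,1}c_1=-\ell_{\infty,2}c_2\ne0$. Then $P_i=\pm p\,e^{-2t}(d_i/x_i)^2$ and $B_{22}=-B_{11}$, so $|\bar{\mathcal A}|\ge|pB_{11}|/48$. Since $|G|\le\frac1{12}$ and $|\tilde G|\le\frac3{32}$,
$$
|\mathcal A-\bar{\mathcal A}|\le2|p|\bigl(\tfrac1{12}+\tfrac43\cdot\tfrac3{32}\bigr)=\tfrac5{12}|p| .
$$
If $|B_{11}|>20$, then $\mathcal A$ has constant sign and is bounded away from $0$. In the range of Theorem~\ref{A}, the numerical solution then leaves on one side with probability tending to $1$. If moreover $H=o(u^{2/3})$, it does so for every sampled step size once $u$ is small.

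\section{Conclusion}

Under (H1)--(H3), the exit from a planar saddle can be analysed for actual rounding to nearest, with the step size as the only random input. The Gaussian law of Henrici and of Mosbach and Turner arises as the limit of a family of laws at the scale $h\asymp\sqrt u$. Below that scale, for linear systems, the error is governed by zeta sums and is typically much smaller than its root mean square. Below $u^{3/5}$ it is given by an explicit formula, in which the feedback of the errors can favour one exit.

Three questions remain. We have no limit law in the range of Theorem~\ref{B}, or at the exponent $3/5$. We have not proved the Gaussian law for $h=u^\delta$ with a fixed $\delta<1/2$. We have also left adaptive solvers aside.

\end{document}
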